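# A Short Proof of the Polynomiality of Two Safeguarded Mehrotra-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi, Peng and Terlaky proposed two safeguarded feasible variants of Mehrotra's predictor-corrector algorithm for linear optimization, with iteration bounds $\mathcal{O}(n^2\log\frac{(x^0)^Ts^0}{\epsilon})$ and $\mathcal{O}(n\log\frac{(x^0)^Ts^0}{\epsilon})$. We give one short, self-contained proof of both bounds. The algorithms and the assumptions are unchanged: the starting point lies in the large neighborhood $\mathcal{N}_\infty^-(\gamma)$, and the safeguard parameter $\beta$ satisfies $0<\gamma\le\beta<\frac13$. The proof controls the second order term by a single number, the largest relative change of a primal variable along the predictor direction. Two immediate bounds on this number give the two complexity results. Separately, an example with four variables and $\gamma=\frac14$ shows that the modified centering rule of the same authors need not converge superlinearly.

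**Keywords:** Linear Optimization, Interior Point Methods, Mehrotra-Type Algorithm, Large Neighborhood, Polynomial Complexity.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Mehrotra's predictor-corrector algorithm [3] underlies many implementations of Interior Point Methods (IPMs). Its adaptive centering parameter and its second order correction make it efficient, and they also put it outside the standard complexity analysis. Salahi, Peng and Terlaky [5] obtained polynomial bounds for it by adding a safeguard. We first recall their setting.

The *Linear Optimization* (LO) problem and its dual are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. Let $\mathcal{F}^0$ be the set of primal-dual feasible triples with $x,s>0$, and write $\mu_g=x^Ts/n$. The iterates are kept in the large neighborhood

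$$\mathcal{N}_\infty^-(\gamma)=\{(x,y,s)\in\mathcal{F}^0:\ xs\ge\gamma\mu_ge\}$$

of the central path. The predictor direction solves

$$A\Delta x^a=0,\qquad A^T\Delta y^a+\Delta s^a=0,\qquad s\Delta x^a+x\Delta s^a=-xs, \tag{1}$$

and $\alpha_a\in(0,1]$ is the largest step along it that keeps $x$ and $s$ nonnegative. The corrector direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\sigma\mu_ge-xs-\theta\Delta x^a\Delta s^a. \tag{2}$$

Mehrotra's choice is $\sigma=(1-\alpha_a)^3$ and $\theta=1$. Put $x(\alpha)=x+\alpha\Delta x$, and define $y(\alpha)$ and $s(\alpha)$ likewise. Then

$$x(\alpha)s(\alpha)=(1-\alpha)xs+\alpha\sigma\mu_ge-\alpha\theta\Delta x^a\Delta s^a+\alpha^2\Delta x\Delta s. \tag{3}$$

In both systems the primal direction lies in the null space of $A$ and the dual slack direction in the range of $A^T$, so the two are orthogonal. Averaging the components of (3) therefore gives

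$$\mu_g(\alpha)=(1-\alpha+\alpha\sigma)\mu_g. \tag{4}$$

The first algorithm of [5] switches to a fixed $\sigma$ when the predictor or corrector step is too short, and needs $\mathcal{O}(n^2\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations [5, Theorem 3.5]. The second also takes $\theta=\alpha_a$ after a short predictor step, and needs $\mathcal{O}(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations [5, Theorem 4.5].

Several related methods have been analyzed. Zhang and Zhang [8] proved polynomial bounds for second order Mehrotra-type methods. Salahi and Terlaky [6] studied a safeguard that shortens the predictor step. Koulaei and Terlaky [2] extended the approach of [5] to semidefinite optimization, and Zhou, Zhang and Huang [9] treated a safeguarded variant for $P_*(\kappa)$ complementarity problems. For the two original algorithms we know of no earlier proof simpler than that of [5].

In this paper we derive both bounds from one step size estimate, without using any outside result. The outline is that of the classical long step analysis of Kojima, Mizuno and Yoshise [1], as presented in [7, Chapter 5]. The scaling is standard [4], and estimating higher order terms by norms of the scaled first order directions is familiar from [8]. From [5] we borrow the inequality $\Delta x^a\Delta s^a\le xs/4$ and the idea that feasibility of the predictor step limits the second order term (Lemmas A.1 and 4.1 there). The simplification comes from applying this idea to one factor of that term instead of to the product.

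Section 2 explains this observation, Section 3 estimates the step size, and Section 4 states the algorithms and proves the iteration bounds. Section 5, which is not needed for these bounds, concerns the local convergence claim of [5]. Section 6 contains closing remarks.

**Conventions:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $e$ is the all-one vector. Products, quotients, powers and inequalities of vectors are componentwise. Statements of [5] are quoted from its revised preprint of October 10, 2006.

## 2 Motivation

The main task is to bound the scaled right-hand side of (2). In [5] its squared norm is expanded, and the resulting sums are estimated according to the signs of $\Delta x_i^a\Delta s_i^a$. This calculation and the subsequent step size analysis are carried out twice, for $\theta=1$ and for $\theta=\alpha_a$. Altogether they take five lemmas, two corollaries and two step size theorems, as well as a norm inequality from [7]. Factoring the second order term removes the expansion, the splitting by signs and the repetition.

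For $(x,y,s)\in\mathcal{N}_\infty^-(\gamma)$ let

$$v=\sqrt{\frac{xs}{\mu_g}},\qquad d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s},$$

and define $d_x^a,d_s^a$ in the same way from the predictor direction. Then $\|v\|=\sqrt n$, $v\ge\sqrt\gamma\,e$, $d_xd_s=\Delta x\Delta s/\mu_g$ and $d_x^ad_s^a=\Delta x^a\Delta s^a/\mu_g$. Dividing the last equations of (1) and (2) by $\mu_gv$ gives

$$d_x^a+d_s^a=-v,\qquad d_x+d_s=\sigma v^{-1}-v-\theta\,\frac{\Delta x^a}{x}\,d_s^a. \tag{5}$$

By orthogonality,

$$\|d_x^a\|^2+\|d_s^a\|^2=n,\qquad \|d_x\|^2+\|d_s\|^2=\|d_x+d_s\|^2. \tag{6}$$

In particular $\|d_s^a\|\le\sqrt n$. The last term of (5) thus has norm at most $\theta\rho\sqrt n$, where

$$\rho=\left\|\frac{\Delta x^a}{x}\right\|_\infty .$$

We shall see that the size of $\theta\rho$ accounts for both iteration bounds.

## 3 A Step Size Estimate

The following lemma gives two bounds on $\rho$, one for each algorithm.

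**Lemma 3.1** *If $(x,y,s)\in\mathcal{N}_\infty^-(\gamma)$, then $\rho\le\sqrt{n/\gamma}$ and $\rho\le1/\alpha_a$.*

**Proof:** The first bound follows from $\Delta x^a/x=d_x^a/v$, $\|d_x^a\|\le\sqrt n$ and $v\ge\sqrt\gamma\,e$. For the second, the numbers $\Delta x_i^a/x_i$ and $\Delta s_i^a/s_i$ are at least $-1/\alpha_a$ by the definition of $\alpha_a$. By (1) their sum is $-1$, so each is also at most $1/\alpha_a-1$. □

The next theorem covers every safeguard step of both algorithms.

**Theorem 3.2** *Let $(x,y,s)\in\mathcal{N}_\infty^-(\gamma)$ with $0<\gamma<\frac13$, and let $(\Delta x,\Delta y,\Delta s)$ solve (2) with $\frac{\gamma}{1-\gamma}\le\sigma\le1$ and $0\le\theta\le1$. Then $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal{N}_\infty^-(\gamma)$ whenever*

$$0\le\alpha\le\frac{\gamma}{(2+\theta\rho)^2\,n}.$$

**Proof:** The triangle inequality in (5) and $\gamma\le\sigma\le1$ give

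$$\|d_x+d_s\|\le\Big(\frac{\sigma}{\sqrt\gamma}+1+\theta\rho\Big)\sqrt n\le(2+\theta\rho)\sqrt{\frac{\sigma n}{\gamma}}.$$

Hence, by (6) and the bound on $\alpha$, for every $i$ we have

$$\alpha\,|(d_xd_s)_i|\le\frac\alpha2\big(\|d_x\|^2+\|d_s\|^2\big)=\frac\alpha2\|d_x+d_s\|^2\le\frac\sigma2 .$$

Also $d_x^ad_s^a\le\frac14(d_x^a+d_s^a)^2=\frac14v^2$. Inserting these two estimates in (3) yields

$$\frac{x(\alpha)s(\alpha)}{\mu_g}\ \ge\ \Big(1-\frac{5\alpha}4\Big)v^2+\frac{\alpha\sigma}2e\ \ge\ \Big(\gamma(1-\alpha)+\alpha\Big(\frac\sigma2-\frac\gamma4\Big)\Big)e\ \ge\ \gamma(1-\alpha+\alpha\sigma)e.$$

The second inequality uses $\alpha\le\frac45$ and $v^2\ge\gamma e$. The third holds because $\gamma\le(1-\gamma)\sigma$ implies $\frac\gamma4+\gamma\sigma\le\frac{1+3\gamma}4\sigma\le\frac\sigma2$.

By (4), we have shown that $x(\alpha)s(\alpha)\ge\gamma\mu_g(\alpha)e>0$ on the whole interval. No component of $x(\alpha)$ or $s(\alpha)$ vanishes there, so all of them remain positive by continuity. The equality constraints are preserved by (2). □

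## 4 The Safeguarded Algorithms

For a given corrector direction, let $\alpha_c$ be the maximum step size for which the new point lies in $\mathcal{N}_\infty^-(\gamma)$. (If the supremum is not attained, the limiting point is feasible with zero gap, and the algorithm stops there. Restricting steps to $[0,1]$ changes nothing below.) With the thresholds

$$\hat\alpha_1=\frac{3\gamma^2}{2n^2},\qquad \hat\alpha_2=\frac{39\sqrt2\,\gamma(1-\gamma)}{40n},$$

the two algorithms of [5] can be stated together.

> **Algorithm $j$** ($j=1,2$)
>
> **Input:** parameters $0<\gamma\le\beta<\frac13$; an accuracy $\epsilon>0$; a point $(x^0,y^0,s^0)\in\mathcal{N}_\infty^-(\gamma)$.
>
> **while** $x^Ts\ge\epsilon$ **do**
>
> 1. **Predictor.** Solve (1) and compute $\alpha_a$.
> 2. **Trial corrector.** If $\alpha_a\ge0.1$, solve (2) with $\sigma=(1-\alpha_a)^3$ and $\theta=1$, and compute $\alpha_c$. If this gives $\alpha_c\ge\hat\alpha_j$, go to step 4.
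> 3. **Safeguard.** Set $\theta=\alpha_a$ if $j=2$ and $\alpha_a<0.1$, and $\theta=1$ otherwise. Solve (2) with $\sigma=\frac\beta{1-\beta}$ and compute $\alpha_c$.
> 4. **Update.** Replace $(x,y,s)$ by $(x(\alpha_c),y(\alpha_c),s(\alpha_c))$.
>
> **end**

We can now prove Theorems 3.5 and 4.5 of [5].

**Theorem 4.1** *Let $0<\gamma\le\beta<\frac13$, $(x^0,y^0,s^0)\in\mathcal{N}_\infty^-(\gamma)$ and $0<\epsilon<(x^0)^Ts^0$. Then Algorithms 1 and 2 stop at a feasible point with $x^Ts<\epsilon$ after at most*

$$\left\lceil\frac{36n^2}{\gamma^2}\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil\qquad\text{and}\qquad\left\lceil\frac{576n}{\gamma}\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil$$

*iterations, respectively.*

**Proof:** Put $\delta_1=\gamma^2/(9n^2)$ and $\delta_2=\gamma/(144n)$. We claim that every step taken by Algorithm $j$ has $\alpha_c\ge\delta_j$. An accepted trial step has $\alpha_c\ge\hat\alpha_j\ge\delta_j$. A safeguard step has $\frac\gamma{1-\gamma}\le\sigma<\frac12$, so Theorem 3.2 applies, and Lemma 3.1 gives the claim:

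- In Algorithm 1 we have $2+\theta\rho\le3\sqrt{n/\gamma}$.
- In Algorithm 2 we always have $\theta\le10\alpha_a$, so $2+\theta\rho\le12$.

Every step also has $\sigma\le0.9^3<\frac34$. By (4), each iteration multiplies $x^Ts$ by at most $1-\delta_j/4<\exp(-\delta_j/4)$, and the bounds follow. □

**Remark 4.2** The bounds are uniform in $\beta$, and their orders in $n$ and $\gamma$ are those obtained in [5]. Our absolute constants are larger, and we have not tried to optimize them.

**Remark 4.3** After a rejected trial step, Algorithm 2 applies the safeguard with $\alpha_a\ge0.1$ and $\theta=1$. For this case the proof of [5, Theorem 4.5] refers to [5, Theorem 4.4], which assumes $\alpha_a<0.1$ and $\theta=\alpha_a$. The inequality $\theta\le10\alpha_a$ covers both cases.

## 5 On Superlinear Convergence

In [5, Section 5] the trial value of $\sigma$ is replaced by

$$\sigma=\frac{\gamma}{1-\gamma}\Big(t+\min\{\sqrt{\mu_g},1\}\Big),\qquad t=\max_i\frac{\Delta x_i^a\Delta s_i^a}{x_is_i}. \tag{7}$$

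Since $0\le t\le\frac14$, this value is less than $\frac58$. The proof of Theorem 4.1 needs only that the trial value is at most $\frac34$, so **Theorem 4.1 also holds for rule (7)**.

Theorem 5.1 of [5] further asserts that this rule converges superlinearly. The following example shows that the assertion fails without additional assumptions. Take $\gamma=\frac14$ and consider

$$\min\{x_3:\ x_1+x_2=1,\ x_3+x_4=1,\ x\ge0\}. \tag{8}$$

The dual equations amount to $s_1=s_2$ and $s_3=1+s_4$, with $y=-(s_1,s_4)$. For small $\tau>0$ the vectors

$$x^0=\Big(\frac1{12},\frac{11}{12},\frac\tau2,1-\frac\tau2\Big),\qquad s^0=\Big(3\tau,3\tau,1+\frac\tau2,\frac\tau2\Big)$$

give a point of $\mathcal{N}_\infty^-(\frac14)$ with $\mu_g=\tau$.

**Theorem 5.1** *Let $\gamma=\frac14\le\beta<\frac13$, and let $\tau>0$ be sufficiently small. Apply either algorithm to (8) from this point, with rule (7) and without the stopping test. Then $\frac1{20}\mu_g^k\le\mu_g^{k+1}\le\frac14\mu_g^k$ for all $k\ge0$.*

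**Proof:** Write $w=xs/\mu_g$. All constants in $\mathcal{O}(\cdot)$ below are absolute. We analyze one iteration from a point of $\mathcal{N}_\infty^-(\frac14)$ that satisfies

$$\mu_g\le\tau,\qquad w_1=\tfrac14,\qquad \tfrac1{12}\le x_1\le\tfrac1{11},\qquad w_3,w_4\ge\tfrac13. \tag{9}$$

Let $r$ be the right-hand side of the last equation of (1) or (2). The solution satisfies $\Delta x_2=-\Delta x_1$, $\Delta s_2=\Delta s_1$, $\Delta x_4=-\Delta x_3$, $\Delta s_4=\Delta s_3$, and

$$\Delta x_1=\frac{x_2r_1-x_1r_2}{s_1},\qquad \Delta s_1=r_1+r_2,\qquad \begin{pmatrix}1+s_4&x_3\\-s_4&1-x_3\end{pmatrix}\begin{pmatrix}\Delta x_3\\\Delta s_3\end{pmatrix}=\begin{pmatrix}r_3\\r_4\end{pmatrix}.$$

Since $s_1+x_3+s_4=x^Ts=4\mu_g$, the matrix is $I+\mathcal{O}(\mu_g)$.

For the predictor we get $\Delta x_1^a=\Delta x_2^a=0$, and $\Delta x_i^a\Delta s_i^a=\mathcal{O}(\mu_g^2)$ for $i=3,4$. For small $\tau$, all products $(1-\alpha)x_is_i+\alpha^2\Delta x_i^a\Delta s_i^a$ are then positive on $[0,\frac12]$, so $\alpha_a\ge\frac12$. Moreover $t=\mathcal{O}(\mu_g)$, so $\frac13\sqrt{\mu_g}\le\sigma\le\sqrt{\mu_g}$.

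For the trial corrector $r=\mathcal{O}(\mu_g)$, so $\Delta x_i\Delta s_i=\mathcal{O}(\mu_g^2)$ for $i=3,4$. Using $\mu_g=4x_1s_1$, we also get

$$\Delta x_1=4\sigma x_1(1-2x_1)\in(0,\sigma),\qquad \Delta x_1\Delta s_1=-\sigma\mu_gh,\qquad h=(1-2x_1)(1-8\sigma x_1). \tag{10}$$

By (3) and (4),

$$x_1(\alpha)s_1(\alpha)-\tfrac14\mu_g(\alpha)=\alpha\sigma\mu_g\big(\tfrac34-\alpha h\big).$$

For $\alpha\ge0$, the first neighborhood inequality thus holds exactly when $\alpha\le\alpha^*:=3/(4h)$. By (9), $0.9\le\alpha^*\le0.95$ for small $\tau$.

The other three inequalities hold throughout $[0,\alpha^*]$. Indeed, there $\mu_g(\alpha)\ge\mu_g/20$, $x_2(\alpha)>x_1(\alpha)>0$ and $s_2(\alpha)=s_1(\alpha)$, while for $i=3,4$

$$\frac{x_i(\alpha)s_i(\alpha)}{\mu_g(\alpha)}=w_i+\frac{\alpha\sigma\mu_g(1-w_i)+\mathcal{O}(\mu_g^2)}{\mu_g(\alpha)}=w_i+\mathcal{O}(\sqrt{\mu_g})>\frac14 .$$

The variables stay positive by continuity. Hence $\alpha_c=\alpha^*$, which exceeds both thresholds, and the trial step is accepted.

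After this step $w_1=\frac14$ again, and $\mu_g$ has been multiplied by $1-\alpha^*+\alpha^*\sigma\in[\frac1{20},\frac14]$. The variable $x_1$ has increased, and each of $x_1,w_3,w_4$ has changed by $\mathcal{O}(\sqrt{\mu_g})$. As long as (9) persists we have $\sqrt{\mu_g^k}\le2^{-k}\sqrt\tau$, so the accumulated changes are $\mathcal{O}(\sqrt\tau)$, uniformly in $k$. Initially $x_1=\frac1{12}$ and $w_3,w_4=\frac12+\mathcal{O}(\tau)$. For sufficiently small $\tau$, induction therefore gives (9) at every iterate. □

The proof of [5, Theorem 5.1] uses the estimate $|\Delta x_i\Delta s_i|=\mathcal{O}(\mu_g^2)$ for the corrector. By (10), $|\Delta x_1\Delta s_1|$ has exact order $\mu_g^{3/2}$ in this example.

## 6 Final Remarks

We have derived both iteration bounds of [5] from the estimate $\alpha_c\ge\gamma/((2+\theta\rho)^2n)$ for the safeguard step. The estimate also explains why the two bounds differ. The neighborhood alone gives $\rho^2\le n/\gamma$, which costs a factor of $n$, whereas any weight $\theta\in[0,1]$ with $\theta=\mathcal{O}(\alpha_a)$ keeps $\theta\rho$ bounded.

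The argument relies on the orthogonality of the primal and dual directions, so it does not cover infeasible variants. It would be interesting to find an equally short analysis of those, and to determine which changes to the step size or centering rule guarantee superlinear convergence.
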